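# The Cost of Characterizing Assumption of Rationality without Outside Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2018a) characterizes common assumption of rationality, and hence iterated admissibility, in finite 2-person games. One of her conditions refers to types outside the epistemic model. We determine how large finite models must become if this reference is removed. Call a characterization *$k$-internal* if it depends on the original utility functions only through which types carry them and through the top $k$ positions of the rankings they induce at the beliefs in the model. For games with at most $n$ choices per player, the best such characterization needs $\Theta\big((3\sqrt3/2)^n/\sqrt n\big)$ types in the worst case when $k=1$, and $\Theta(n)$ types when $k=n$. For every $k$, the logarithm of the number needed is $\Theta(n-k+\log n)$.

## 1. Introduction

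Brandenburger et al. (2008) introduced assumption of rationality as a foundation for iterated admissibility. In an arbitrary type structure their conditions yield only a self-admissible set, because a good choice may have no type to support it. One remedy is to use a rich infinite structure, either complete (Keisler and Lee 2023) or terminal (Catonini and De Vito 2023). Another is to let the conditions refer to possibilities outside the model (Halpern and Pass 2009, Perea 2012).

Liu (2018a, 2018b) takes the second route in a framework with incomplete information. Three of her four conditions are caution, belief in rationality, and prior belief in the original utility functions $u$. To check them it is enough to know the types' beliefs, their optimal choices, and which types carry $u$. The fourth condition, that every good choice is supported, quantifies over the types of all models. Can her theorem be improved so that all its conditions are of the first kind, while the models remain finite?

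We show that it can, but only at an exponential cost. With at most $n$ choices per player, her conditions can be met with $2n$ types per player. Every characterization by conditions of the first kind needs on the order of $(3\sqrt3/2)^n/\sqrt n$ types in some game, and this order is attained. We then allow the conditions to use the top $k$ positions of each type's ranking. Models of polynomial size suffice if and only if $n-k=O(\log n)$. So even the top 99% of every ranking leaves the cost exponential, while complete rankings make it linear.

We know of no earlier bounds of this kind for epistemic models. The closest quantitative results concern learning Stackelberg games from best-reply queries (Letchford et al. 2009). There Peng et al. (2019) prove an exponential lower bound. Their algorithm, like that of Bacchiocchi et al. (2024), checks the vertices of best-reply regions. Our case $k=1$ also rests on the idea that something can hide at an unchecked vertex, which is familiar from the probing of polytopes (Dobkin et al. 1986). We take the use of cyclic polytopes in games from von Stengel (1999). Unlike a learner's queries, our types may be chosen with full knowledge of the game. Most of the work goes into the upper bound for partial rankings.

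Section 2 presents the models and defines internal characterizations. Section 3 states and proves the bounds. Section 4 discusses their scope.

## 2. Models

### 2.1 Incomplete information model

Let $\Gamma=(C_i,u_i)_{i\in\{1,2\}}$ be a finite game, and let $j$ denote the opponent of $i$. We write $u_i(c)\in\mathbb R^{C_j}$ for the payoff vector of $c\in C_i$, and $u_i(c,p)=u_i(c)\cdot p$ for $p\in\Delta(C_j)$. Put $S_i^0=C_i$ and
$$S_i^{r+1}=\{c\in S_i^r:\ c\text{ is optimal in }C_i\text{ for some }p\text{ with support }S_j^r\}.$$
This is the standard best-reply form of iterated elimination of weakly dominated choices (Pearce 1984, Brandenburger et al. 2008). The choices in $S_i^1$ are *admissible*, and those in $S_i^\infty=\bigcap_rS_i^r$ are *iteratively admissible*.

A *lexicographic belief* is a finite sequence of probability distributions, called levels. Its first level is *primary*, and its support is the union of the supports of its levels. It ranks choices by comparing their expected utilities lexicographically. An element of its support is *deemed possible*. Such an element is *infinitely more likely* than any element that first appears at a later level or never appears.

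**Observation 2.1 (Flattening).** For a fixed utility function and small $\varepsilon>0$, the belief $(p_1,\dots,p_K)$ ranks choices exactly as the normalization of $\sum_l\varepsilon^lp_l$ does. A choice optimal for $(p_1,\dots,p_K)$ is optimal for each initial segment, and hence for a probability distribution with the same support as that segment.

**Definition 2.1 (Model).** A *model* is a tuple $M=(\Theta_i,w_i,\beta_i)_{i\in\{1,2\}}$. Here $\Theta_i$ is a finite set of types, $w_i(\theta_i)$ is a utility function, and $\beta_i(\theta_i)$ is a lexicographic belief on $C_j\times\Theta_j$. The marginal of $\beta_i(\theta_i)$ on $C_j$ is the type's *first-order belief*. A choice is optimal for $\theta_i$ if it is optimal for that belief under $w_i(\theta_i)$. A type is *original* if $w_i(\theta_i)=u_i$. The *size* of $M$ is $\max_i|\Theta_i|$.

**Definition 2.2 (Regularity).** A type $\theta_i$ is *cautious* if, whenever it deems $\theta_j$ possible, it deems each $c_j$ possible in a pair with some type that has the same belief as $\theta_j$. It *believes in rationality* if it deems $(c_j,\theta_j)$ possible only when $c_j$ is optimal for $\theta_j$. A model is *regular* if all its types have both properties.

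**Definition 2.3 (Order).** In a regular model, every original type has *order at least $0$*. A type $\theta_i$ of order at least $r$ has *order at least $r+1$* if the following hold.

(P1) Suppose $c_j$ is optimal for a type of order at least $r$ in *some* regular model. Then $\theta_i$ deems possible a pair $(c_j,\theta_j)$ with $\theta_j$ of order at least $r$.

(P2) Among the pairs that $\theta_i$ deems possible, those whose type has order at least $r$ are infinitely more likely than all others.

These are Liu's conditions that every good choice is supported and that there is prior belief in $u$. We have fixed two points of interpretation. In (P1) the pair must be deemed possible, and not merely the type. Also, the outside types belong to regular models and satisfy both conditions at lower orders. Her theorem then says that a choice is iteratively admissible if and only if it is optimal for a type of infinite order. Lemma 3.4 verifies this reading. Our lower bounds do not depend on it.

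### 2.2 Internal conditions

The *rank* $\rho(c)$ of a choice at a belief is the number of choices strictly preferred to it.

**Definition 2.4 ($k$-equivalence).** Two utility functions *$k$-agree* at a lexicographic belief if they give each choice the same value of $\min\{\rho(c),k\}$. Two pairs $(u,M)$ and $(u',M')$ on the same choice sets are *$k$-equivalent* if

(a) they have the same types, the same beliefs, and the same set of original types;

(b) each non-original type has the same utility function in both; and

(c) for each $i$, the functions $u_i$ and $u_i'$ $k$-agree at the first-order belief of every type of $i$.

**Definition 2.5 (Internal characterization).** A property of triples $(u,M,\theta_i)$ is *$k$-internal* if it is invariant under $k$-equivalence. A *witness* for a choice $c$ is a model with an original type that has the property and for which $c$ is optimal. The property is a *characterization* if, in every game, the choices that have witnesses are exactly the iteratively admissible ones.

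Let $N_k(n)$ be the least $N$ such that some $k$-internal characterization gives a witness of size at most $N$ to every iteratively admissible choice in every game with $|C_1|,|C_2|\le n$.

Caution, belief in rationality, prior belief in $u$, and common full belief in each of them are 1-internal. The definition places no restriction on logical form. An internal property may use exact probabilities, beliefs of every order, and types that nobody deems possible.

## 3. Characterization

Put
$$f(d,a)=\binom{\lfloor d/2\rfloor+a}{a}+\binom{\lceil d/2\rceil+a-1}{a}.$$
This function is nondecreasing in both arguments. The upper bound theorem (McMullen 1970) says that a $d$-dimensional polytope with at most $d+a$ facets has at most $f(d,a)$ vertices. For $d\ge2$ and $a\ge1$, equality holds for the polar of a cyclic polytope, which is simple and has $d+a$ facets.

**Theorem 3.1 (Size of internal characterizations).** Let $n\ge3$ and $1\le k\le n$.

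(a) We have $N_1(n)=\Theta\big((3\sqrt3/2)^n/\sqrt n\big)$. More precisely,
$$f(n,n-2)-1\le N_1(n)\le2\big(f(n,n)+n2^n+n^2+n\big).$$

(b) There is an absolute constant $\gamma$ such that
$$\max\{n,\,2^{(n-k-2)/2}\}\le N_k(n)\le n^4\,2^{\gamma(n-k+1)}.$$

(c) We have $n\le N_n(n)\le8n$.

The upper bounds are achieved by properties which imply that the model is regular and that the type has infinite order.

We begin with the lower bounds. Take a set $C_1$ with at least two choices, one of which is $c^*$. Take also a nonempty set $A$ of choices of player 2, with given payoff vectors in $\mathbb R^{C_1}$. Define a game $\Gamma(A)$ as follows.

- Player 2 has $C_2=A\cup\{z,z_0\}$. The choice $z$ pays a constant below all payoffs of $A$, and $z_0$ pays a still smaller constant.
- Player 1 receives $1$ at $(c^*,z_0)$, receives $-1$ at $(c^*,z)$, and receives $0$ otherwise.

All choices of player 1 are admissible, and $S_2^1\subseteq A$. Hence $c^*$ is iteratively admissible. Write $F(p)=\max_{c\in A}u_2(c,p)$.

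**Example 3.1.** Let player 1 have two choices, and let $A$ have the payoff vectors $(2,0)$ and $(0,2)$. Suppose no type of player 2 has primary belief $(\frac12,\frac12)$. For small $\varepsilon>0$, changing the payoff vector of $z$ to $(1+\varepsilon,1+\varepsilon)$ changes no type's optimal choices. Yet $z$ becomes admissible, and $c^*$ is eliminated in the second round.

**Lemma 3.1 (A hidden good choice).** Let $M$ be a witness for $c^*$ in $\Gamma(A)$ under a $k$-internal characterization. Let $\Pi$ be the set of primary first-order beliefs of player 2's types. Then no $y\in\mathbb R^{C_1}$ satisfies both of the following:

(i) $y\cdot p>F(p)$ for some $p\in\Delta(C_1)$;

(ii) for each $p\in\Pi$, at least $\min\{k,|A|\}$ choices $c\in A$ have $u_2(c,p)>y\cdot p$.

**Proof.** Suppose $y$ satisfies both. Obtain $u'$ from $u$ by giving $z$ the payoff vector $y$, and giving $z_0$ a constant below all other payoffs of player 2. Choose this constant so that no non-original type carries $u_2'$. Obtain $M'$ by assigning $u'$ to the original types.

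Consider the first-order belief of a type of player 2. The choice $z_0$ is last under both functions. If $|A|\le k$, then (ii) shows that the whole ranking is unchanged. Otherwise $z$ has rank at least $k$ under both functions. The rank of $c\in A$ changes only if $z$ overtakes it, and then $k$ members of $A$ already beat $c$. So $(u',M')$ is $k$-equivalent to $(u,M)$, and $M'$ is a witness for $c^*$ under $u'$.

Under $u'$, however, $z$ is admissible by (i), and $z_0$ is not. Therefore $c^*$ is eliminated in the second round, a contradiction. //

Consider any finite nonempty family $A$ of vectors in $\mathbb R^X$, and put $F(p)=\max_{w\in A}w\cdot p$. Call $v\in\Delta(X)$ a *corner* of $A$ if $(v,F(v))$ is a vertex of the polyhedron
$$E=\{(p,\eta):p\in\Delta(X),\ \eta\ge F(p)\}.$$

**Lemma 3.2 (Corners).** Let $|X|=d$ and $|A|=a$.

(i) There are at most $f(d,a)-1$ corners. For $d\ge2$ some family has exactly this many.

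(ii) The vertices of each best-reply region $\{p:w\cdot p=F(p)\}$, $w\in A$, are corners. If $y\cdot p>F(p)$, then $y\cdot v>F(v)$ for some corner $v$ whose support is contained in that of $p$.

(iii) For a corner $v$ with support $J$, there are $|J|$ members of $A$ that tie at $v$ and at no other belief on $J$.

(iv) For each corner $v$ there is a vector $y$ with $y\cdot v=F(v)$ and $y\cdot p<F(p)$ for all beliefs $p\ne v$.

**Proof.** (i) After adding a constant to all payoffs we may assume $F>0$. Then $(p,\eta)\mapsto p/\eta$ maps the vertices of $E$ bijectively to the nonzero vertices of the polytope
$$\{x\ge0:\ w\cdot x\le1\text{ for all }w\in A\}.$$
This gives the bound. Conversely, any simple $d$-polytope with $d+a$ facets takes this form after an affine map that sends the facets at one vertex to the coordinate hyperplanes. Its boundedness gives $F>0$.

(ii) A best-reply region is the projection of a bounded face of $E$. In particular each $(p,F(p))$ is a convex combination of vertices of $E$. Both claims follow.

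(iii) Restricted to the coordinates in $J$ and to $\eta$, the vertex is determined by the equation $\sum_{x\in J}p(x)=1$ and by $|J|$ tight constraints $\eta=w\cdot p$.

(iv) Average the members of $A$ that are optimal at $v$, and subtract $1$ in each coordinate outside the support of $v$. The resulting vector satisfies $y\cdot p\le F(p)$. Equality holds exactly when all constraints tight at $(v,F(v))$ are tight at $(p,F(p))$, that is, when $p=v$. //

**Lemma 3.3 (Lower bounds).** We have $N_1(n)\ge f(n,n-2)-1$ and $N_k(n)\ge\max\{n,2^{(n-k-2)/2}\}$.

**Proof.** We apply Lemma 3.1 to three families $A$.

First let $k=1$ and $|C_1|=n$, and take $n-2$ vectors with $f(n,n-2)-1$ corners. Suppose a corner $v$ is missing from the finite set $\Pi$. Adding a small positive constant to the vector in Lemma 3.2(iv) then gives a vector forbidden by Lemma 3.1. So $\Pi$ contains every corner.

Next let $k$ be arbitrary, let $|C_1|=n$, and let $A$ consist of the zero vector. Suppose $\Pi$ omits the point mass on $x$. Then the vector equal to $1$ at $x$ and $-K$ elsewhere is forbidden for large $K$. So $|\Pi|\ge n$.

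For the remaining bound we may assume $k\le n-2$. Let $C_1$ consist of $g=\lfloor n/2\rfloor$ disjoint pairs. Let $|A|=n-2$, and assign each member of $A$ to a pair, with at most two members per pair. A member pays $-1$ on its pair and $0$ elsewhere.

A *transversal* $T\subseteq C_1$ contains one element of each pair. Let $y_T$ equal $-1/(2g)$ on $T$ and $-K$ elsewhere. At the uniform belief on $T$ we have $F=-1/g$, so $y_T$ satisfies (i) of Lemma 3.1. For large $K$ it satisfies (ii) at every $p\in\Pi$ not supported within $T$. If $p$ is supported on $l$ elements of $T$, then at least $n-2-2l$ members of $A$ pay $0>y_T\cdot p$. So (ii) also holds at $p$ when $l\le(n-k-2)/2$.

Thus each of the $2^g$ transversals contains the support of some $p\in\Pi$ whose support has size $l>(n-k-2)/2$. Such a support lies in at most $2^{g-l}$ transversals. Hence $|\Pi|\ge2^{(n-k-2)/2}$. //

We turn to the upper bounds. For each $i$, let $\Lambda_i$ be a finite set of full-support lexicographic beliefs on $C_j$, which we call *probes*. We construct a model $M(\Lambda)$ containing them in two steps. The use of types that share a belief but differ in their utility functions follows Liu (2018a).

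**Step 1.** Fix $R\ge2$ with $S^R=S^\infty$. The *height* of $c\in S_i^1$ is $\sup\{r:c\in S_i^r\}$. Let $e$ be the minimum of $R$ and the height minus one. Choose
$$\lambda_c=(p^e,\dots,p^1,p^0),$$
where $p^s$ has support $S_j^s$ and $c$ is optimal for $p^s$.

For each $c\in S_i^1$, introduce an original type $\theta_c$ with first-order belief $\lambda_c$ and with the height of $c$. For each probe, introduce an original type of height $1$ with that first-order belief. Give every original type a *twin*, which has the same belief and a constant utility function different from $u_i$.

**Step 2.** Extend the first-order beliefs to $C_j\times\Theta_j$. For every level of a probe, and for the level $p^0$ of each $\lambda_c$, take the product with the uniform distribution on $j$'s twins. At a level $p^s$ with $s\ge1$, divide the probability of $c_j$ equally among the original types of height at least $s$ for which $c_j$ is optimal. The type $\theta_{c_j}$ is one of these.

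Every choice is optimal for a twin, so $M(\Lambda)$ is regular. Player $i$ has at most $2(|\Lambda_i|+n)$ types.

**Lemma 3.4 (Order and height).** For every $r\ge0$:

(i) the choices of $i$ that are optimal for a type of order at least $r$ in some regular model are exactly those in $S_i^{r+1}$;

(ii) an original type of $M(\Lambda)$ has order at least $r$ if and only if its height is at least $r+1$.

**Proof.** Assume both statements for all numbers below $r$. Consider a type of $i$ of order at least $r$ in any regular model. Its first-order belief has support $S_j^0$ by caution. For $1\le s\le r$, it has an initial segment with support $S_j^s$, by (P1), (P2), belief in rationality and the induction hypothesis. By Observation 2.1, its optimal choices lie in $S_i^{r+1}$.

This proves one inclusion in (i), and the "only if" part of (ii) for the types $\theta_c$. The probe types deem only twins possible, so they do not have order at least $1$.

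The "if" part of (ii) is trivial for $r=0$. Let $r\ge1$, let $\theta_c$ have height at least $r+1$, and put $s=\min\{r,R\}$. By induction $\theta_c$ has order at least $r-1$. A height of at least $R$ is infinite. So the levels of $\theta_c$ up to and including $p^s$ contain only types of height at least $r$, that is, of order at least $r-1$. The level $p^s$ contains every pair consisting of such a type and a choice optimal for it, and these choices exhaust $S_j^r$. Thus (P1) and (P2) hold, and $\theta_c$ has order at least $r$. This also gives the other inclusion in (i). //

With no probes, this shows that Liu's conditions need at most $2n$ types per player.

Let $\mathcal P_k$ be the following property of $(u,M,\theta_i)$: the model $M$ is regular, and $\theta_i$ has infinite order in every pair $k$-equivalent to $(u,M)$. This property is $k$-internal. By Lemma 3.4(i), only iteratively admissible choices have witnesses for it.

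Call $u_i'$ *consistent* if it $k$-agrees with $u_i$ at every probe and at every $\lambda_c$. Call $\Lambda_i$ *decisive* if, for every consistent $u_i'$ and every $r$, no $z\in S_i^r\setminus S_i^{r+1}$ is optimal under $u_i'$ at a belief with support $S_j^r$.

**Lemma 3.5 (Decisive probes give witnesses).** If $\Lambda_1$ and $\Lambda_2$ are decisive, then $(u,M(\Lambda),\theta_c)$ satisfies $\mathcal P_k$ for every $c\in S_i^\infty$.

**Proof.** Let $(u',M')$ be $k$-equivalent to $(u,M(\Lambda))$. We show by induction that $u'$ has the same sets $S_i^r$ as $u$. Each $c\in S_i^{r+1}$ remains optimal for $\lambda_c$, so it survives round $r+1$ by Observation 2.1. By decisiveness, no other member of $S_i^r$ does.

The proof of Lemma 3.4 uses only these sets, the beliefs, which types are original, and the optimal choices of the types. All of these are unchanged. Hence $\theta_c$ has infinite order in $(u',M')$. //

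It remains to find small decisive sets. We fix one player and write $C=C_i$, $X=C_j$, $u=u_i$ and $m=|C|$. Let $\Delta^\circ$ be the set of full-support beliefs in $\Delta=\Delta(X)$. Let $\pi$ be the uniform belief, and $\delta_x$ the point mass on $x$. Throughout, $u'$ denotes a consistent utility function. Preferences refer to $u$ unless stated otherwise.

**Lemma 3.6 (Optimal choices only).** For $k=1$, and hence for every $k$, there is a decisive set of at most $f(n,n)+n^2+n2^n$ probes.

**Proof.** For each admissible $c$, let $D(c)$ be its best-reply region and fix $q_c\in D(c)\cap\Delta^\circ$. These regions are closed and cover $\Delta^\circ$, so they cover $\Delta$. For each corner $v$ of the family $(u(c))_{c\in C}$, choose an admissible $c(v)$ optimal at $v$, and probe $(v,q_{c(v)})$. Then $c(v)$ is optimal at $v$ under $u'$.

Consider all equations $u'(c,v)=u'(c(v),v)$, where $v$ is a corner and $c$ is admissible and optimal at $v$. They are linear in at most $n^2$ unknowns, so at most $n^2$ of them imply the rest. For each of these, add the probe $(v,q_c)$, which forces the equation. By Lemma 3.2(ii), each admissible $c$ is now optimal under $u'$ throughout $D(c)$.

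Let $z\in S_i^r\setminus S_i^{r+1}$. Classify the beliefs with support $S_j^r$ by their sets of optimal choices, and pick one belief $q$ from each of the at most $2^n$ classes. Probe $q$ followed by $\lambda_z$ if $r\ge1$, and probe $q$ alone if $r=0$. Under $u$, the choice $z$ is optimal for none of these probes.

Suppose $z$ is optimal under $u'$ at a belief $p$ with support $S_j^r$. Let $q$ represent the class of $p$, and take an admissible $c$ with $p\in D(c)$. Both $q$ and $p+\varepsilon(p-q)$ lie in $D(c)$ for small $\varepsilon>0$. The linear function $u'(c,\cdot)-u'(z,\cdot)$ is nonnegative on $D(c)$ and vanishes at $p$, so it vanishes at $q$.

Thus $z$ is optimal under $u'$ at $q$. If $r\ge1$, it is also optimal under $u'$ for $\lambda_z$. So it is optimal for the corresponding probe, contrary to consistency. //

Call a choice *visible* at a belief if its rank there is less than $k$, and *hidden* otherwise. If two utility functions $k$-agree at a belief and $c$ is visible under either of them, then they compare $c$ with every other choice in the same way.

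**Observation 3.1 (Full-support beliefs suffice).** A set of probes is decisive if, for every consistent $u'$,

$(*)$ each choice optimal under $u'$ at some $p\in\Delta^\circ$ is optimal under $u$ at $p$.

For an inadmissible $z$ this is immediate. An admissible $z$ is optimal under $u'$ for $\lambda_z$, and hence at some $p_0\in\Delta^\circ$. If it is also optimal under $u'$ at $p\in\Delta$, then $(*)$ applies along $[p_0,p)$. By continuity, $z$ is optimal under $u$ at $p$.

**Lemma 3.7 (Complete rankings).** If $m\le k$, there is a decisive set of at most $3n$ probes.

**Proof.** All choices are always visible. Probe $(\delta_x,\pi)$ for each $x\in X$. This preserves equality of payoff vectors and weak dominance between two pure choices.

For every other pair $\{c,d\}$, the vector $u(c)-u(d)$ has entries of both signs. Its orthogonal hyperplane is therefore spanned by members of $\Delta^\circ$. A single probe with these as its levels forces
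$$u'(c)-u'(d)\in\mathbb R\,\big(u(c)-u(d)\big).\tag{1}$$

Impose (1) on a spanning forest of the graph of such pairs. All differences $u'(c)-u'(d)$ within components are then linear functions of at most $m-1$ multipliers. Each further instance of (1) that is not yet implied lowers the dimension of the space of multipliers. So at most $m-1$ further probes force all instances.

The probes $(\delta_x,\pi)$ make every multiplier positive. Hence $u$ and $u'$ induce the same ranking at every $p\in\Delta^\circ$, and $(*)$ holds. //

For partial rankings we need a covering lemma. A vector $y$ *beats* $w$ at $p$ if $y\cdot p>w\cdot p$, and *weakly beats* it if $y\cdot p\ge w\cdot p$. We use the same words for choices.

**Lemma 3.8 (Detecting a vector that is somewhere high).** Let $|X|\le n$, let $W$ be a family of at most $n$ vectors in $\mathbb R^X$, and let $t$ be an integer with $1\le t\le n/3$. There is a set $Q\subseteq\Delta$ of size at most $n^42^{O(t)}$ with the following property. Every $y\in\mathbb R^X$ that beats at least $n/3$ members of $W$ at some belief beats at least $t$ members at some $q\in Q$.

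**Proof.** Call such a $y$ a *target*. Say that $q$ *catches* $y$ if $y$ beats at least $t$ members of $W$ at $q$. Let $Q_s$ be the set of corners of subfamilies of $W$ whose supports have size at most $s$. By Lemma 3.2(iii),
$$|Q_s|\le\sum_{l\le s}\binom nl^2.$$
By Lemma 3.2(ii), a vector caught by a belief with support of size at most $s$ is caught by a member of $Q_s$. Likewise, each target $y$ beats at least $n/3$ members at some $p(y)\in Q_n$.

Put $\nu=n/t$. If $\nu<24$, take $Q=Q_n$, which has size at most $4^n\le2^{48t}$. From now on assume $\nu\ge24$.

*Reduction to finitely many targets.* Let $Q^*$ consist of the members of $Q_n$ conditioned on subsets of $X$ of positive probability. Then $Q_n\subseteq Q^*$ and $|Q^*|\le8^n$. Which members of $Q^*$ catch $y$ depends only on the signs of the numbers $(y-w)\cdot q$, for $w\in W$ and $q\in Q^*$. These are at most $n8^n$ affine functions of at most $n$ variables, so they have $2^{O(n^2)}$ sign patterns. Keep one target for each pattern that occurs among targets.

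We show that, in any finite nonempty set $\mathcal Y$ of targets, some $q\in Q^*$ catches a fraction at least $n^{-2}2^{-O(t)}$. The usual greedy covering argument then proves the lemma: repeatedly choose such a $q$ and discard the targets it catches. Let $\delta$ be the largest fraction of $\mathcal Y$ caught by one member of $Q^*$. Set
$$L=\lfloor\nu/24\rfloor,\qquad\kappa=240t,\qquad s=\lceil576t/\nu\rceil.$$
Logarithms below are to base 2.

*Cheap sets.* Identify $X$ with $\{1,\dots,|X|\}$. The *cost* of a nonempty $J\subseteq X$ is the sum of $\log(4g^2)$ over the gaps $g$ between its consecutive elements. Call $J$ *cheap* if its cost is at most $\kappa$. Since $\sum_{g\ge1}1/(4g^2)<1/2$, we have $\sum_J2^{-\operatorname{cost}(J)}\le2n$. So there are at most $2n2^\kappa$ cheap sets.

Cutting greedily from left to right divides any nonempty $H\subseteq X$ into at most $1+\operatorname{cost}(H)/\kappa$ cheap pieces. Concavity of the logarithm gives
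$$\operatorname{cost}(H)\le2|H|+2|H|\log(|X|/|H|).\tag{2}$$

*A random partition.* Draw $y_0,\dots,y_L$ independently and uniformly from $\mathcal Y$. For $x\in X$, let $\ell(x)$ be the least $\ell\in\{1,\dots,L\}$ with $y_\ell(x)\ge y_0(x)$, or $L+1$ if there is none. By symmetry, $\Pr[\ell(x)>l]\le1/(l+1)$. Hence
$$\mathbb E\log\ell(x)\le\sum_{l\ge1}\frac{\log(1+1/l)}{l+1}<\frac32.$$

Put $H_\ell=\{x:\ell(x)=\ell\}$, and omit empty classes from the sums below. Since $\sum_\ell1/(2\ell^2)\le1$, Jensen's inequality gives
$$\sum_\ell|H_\ell|\log(|X|/|H_\ell|)\le\sum_\ell|H_\ell|\log(2\ell^2).$$
Together with (2), this yields
$$\mathbb E\sum_\ell\operatorname{cost}(H_\ell)\le\sum_x\big(4+4\,\mathbb E\log\ell(x)\big)\le10n.$$

Cut $H_1,\dots,H_L$ greedily into cheap pieces. Cut $H_{L+1}$ into $\lceil|H_{L+1}|/s\rceil$ pieces of size at most $s$. The expected total number of pieces is at most
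$$L+\frac{10n}{\kappa}+1+\frac{n}{(L+1)s}\le\frac\nu6,$$
because each of the four terms is at most $\nu/24$. So with probability at least $1/2$ there are at most $\nu/3$ pieces.

*One piece catches a target.* Suppose this event occurs, and put $p=p(y_0)$. For at least $n/3$ members $w\in W$, the sum $\sum_xp(x)(y_0(x)-w(x))$ is positive. Each such sum is positive on some piece. Hence a single piece $J$ serves at least $(n/3)/(\nu/3)=t$ members, and $p(\cdot\mid J)$ catches $y_0$.

If $J\subseteq H_{L+1}$, then a member of $Q_s$ catches $y_0$. That event has probability at most $|Q_s|\delta$.

If $J\subseteq H_\ell$ with $\ell\le L$, then $y_\ell\ge y_0$ on $J$, so $p(\cdot\mid J)$ also catches $y_\ell$. For a fixed $\ell$ and a fixed cheap set $J$, the belief $p(\cdot\mid J)$ depends only on $y_0$, which is independent of $y_\ell$. The probability that it is defined and catches $y_\ell$ is therefore at most $\delta$. A union bound gives
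$$\tfrac12\le\delta\big(|Q_s|+2nL2^\kappa\big).$$

Finally, since $\nu^{1/\nu}\le2$,
$$\sum_{l\le s}\binom nl\le\nu^s(1+1/\nu)^n\le n\,2^{576t}e^t.$$
Thus $|Q_s|\le n^22^{O(t)}$, and $\delta\ge n^{-2}2^{-O(t)}$. //

In Lemma 3.8 the family $W$ is fixed, whereas a consistent $u'$ may change every payoff vector. The next proof shows that a few probes either exclude a choice directly or determine most of the payoff vectors.

**Lemma 3.9 (Partial rankings).** Let $h=n-k$ satisfy $1\le h\le n/100$. There is a decisive set of at most $n^42^{O(h)}$ probes.

**Proof.** By Lemma 3.7 we may assume $m>n-h$. A choice that weakly beats $h$ other choices is visible. The set of beliefs at which a given choice is hidden is open. Call a choice *exposed* if it is visible throughout $\Delta^\circ$.

For $u(c)\ne u(d)$, let $H_{cd}$ be the hyperplane on which $c$ and $d$ tie. These hyperplanes divide $\Delta^\circ$ into open *chambers*, on each of which the ranking is constant. A *wall* of a chamber is a facet of its closure that meets $\Delta^\circ$. Call $c$ and $d$ *linked* if one of them is visible on a chamber that has a wall in $H_{cd}$. We use two facts about links.

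(L1) *Suppose $z$ weakly beats $2h$ other choices at $p\in\Delta^\circ$ and ties there with $c$, where $u(c)\ne u(z)$. Then $z$ and $c$ are linked.*

The hyperplanes through $p$ determine two opposite chambers at $p$, each with a wall in $H_{cz}$. Each of the $2h$ choices is weakly beaten by $z$ in at least one of these chambers. So $z$ is visible in one of them.

(L2) *Suppose $c$ is not exposed and beats all members of a set $A$ at some belief, where $|A|\ge h$. Then $c$ is linked to all but fewer than $h$ members of $A$.*

Move the belief slightly into a chamber, where $c$ still beats $A$ and is therefore visible. Walk across walls to a chamber where $c$ is hidden, and stop at the first such chamber. There $c$ weakly beats fewer than $h$ other choices. Every remaining member of $A$ has overtaken $c$ at a wall of a chamber where $c$ was visible.

*Basic probes.* We start with at most $2n^2+n$ probes.

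- Consider all equations $u'(c,p)=u'(d,p)$, where $p\in\Delta^\circ$ and $c$ is visible and tied with $d$ at $p$. Choose at most $n^2$ of them that imply the rest, and probe their beliefs.
- For each ordered pair $(c,d)$, probe one $p\in\Delta^\circ$ at which $c$ is visible and not tied with $d$, if there is one.
- Probe $(\delta_x,\pi)$ for each $x\in X$.

A choice visible on a chamber is visible on its walls, and the full-support points of a wall span its hyperplane. So the first two groups of probes ensure that, for linked $c$ and $d$,
$$u'(c)-u'(d)=\alpha_{cd}\big(u(c)-u(d)\big)\quad\text{with }\alpha_{cd}>0.\tag{3}$$

Moreover, every comparison involving an exposed choice $c$ is preserved on $\Delta^\circ$. If $u(c)-u(d)$ has entries of both signs, then $c$ and $d$ are linked. Otherwise the third group preserves their equality or weak dominance, since $c$ is visible at those probes by Observation 2.1.

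We now establish $(*)$ for each choice $z$.

*Admissible choices.* Suppose $z$ is optimal at $p_0\in\Delta^\circ$ but not at $p\in\Delta^\circ$. At the last point of $[p_0,p]$ where $z$ is optimal, it ties with some $c$ that beats it at $p$. By (L1), $z$ and $c$ are linked. By (3), $z$ is not optimal at $p$ under $u'$.

*Inadmissible choices.* Let $z$ be inadmissible. We must show that under $u'$ it is optimal nowhere in $\Delta^\circ$. This is already established if $z$ is exposed or is weakly dominated by an exposed choice, so assume neither.

No exposed $c$ has $u(c)\le u(z)$, since $z$ would then be exposed. Hence every exposed choice is linked to $z$. Let $B$ be the set of all choices linked to $z$.

*Case 1: $|B|\ge2h$.* Put
$$P=\{p\in\Delta^\circ:\ u(z,p)\ge u(d,p)\text{ for all }d\in B\}.$$
By (3), any full-support belief at which $z$ is optimal under $u'$ lies in $P$. So we may assume there is some $p_0\in P$.

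Some $c$ beats $z$ at $p_0$. Then $c\notin B$, so $c$ is not exposed. By (L1), $c$ ties with $z$ nowhere on the convex set $P$, so it beats $z$ throughout $P$. It also beats all of $B$ at $p_0$. By (L2), it is linked to some $d\in B$. Define
$$\sigma(p)=\frac{u(z,p)-u(d,p)}{u(c,p)-u(d,p)}.$$
The denominator is positive on $P$. By (3), $c$ beats $z$ under $u'$ at $p\in P$ if and only if $\alpha_{cd}>\alpha_{zd}\,\sigma(p)$.

On the polytope $\overline P$, the numerator lies between $0$ and the denominator. Among the vertices of $\overline P$ with positive denominator, let $v$ maximize $\sigma$. Then $\sigma\le\sigma(v)$ on $P$. We add one probe.

- If $\sigma(p^*)=\sigma(v)$ for some $p^*\in P$, probe $p^*$. Since $z$ is visible on $P$, this forces $\alpha_{cd}>\alpha_{zd}\sigma(v)$.
- Otherwise $\sigma<\sigma(v)$ on $P$, and we probe $(v,p_0)$. By Observation 2.1 this probe has the ranking of a point of $P$. So it forces $\alpha_{cd}\ge\alpha_{zd}\sigma(v)$.

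Either way, $c$ beats $z$ under $u'$ throughout $P$.

*Case 2: $|B|<2h$.* Then fewer than $2h$ choices are exposed. By (L2),
$$z\text{ beats fewer than }3h\text{ choices at every belief.}\tag{4}$$

Every line in $\mathbb R^X$ contains the payoff vectors of fewer than $4h$ choices. Indeed, expected utility is monotone along the line, so all these choices except the first $h$ and the last $h$ are exposed.

Fix a chamber and list the choices from best to worst. Only choices with identical vectors tie there. So the choice in position $l$ beats at least $m-l-4h$ others. If it is not exposed and $l\le9h$, then by (L2) at most $l+5h$ choices are not linked to it.

Let $c_1$ be the first non-exposed choice. Its position is at most $2h$, so at most $7h$ choices are not linked to it. Let $c_2$ be the first non-exposed choice linked to $c_1$. Its position is at most $9h$, so at most $14h$ choices are not linked to it. Let $W$ consist of the choices that are linked to both and whose vectors lie off the line through $u(c_1)$ and $u(c_2)$. Then
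$$|W|\ge m-25h>n-26h.$$

For $d\in W$, apply (3) to the three sides of the nondegenerate triangle $u(c_1),u(c_2),u(d)$. The three multipliers must be equal. Hence the function
$$\tilde u(c)=u(c_1)+\big(u'(c)-u'(c_1)\big)/\alpha_{c_1c_2}$$
coincides with $u$ on $W$. It induces the same rankings as $u'$.

Apply Lemma 3.8 to the vectors of $W$ with $t=3h$, and probe $(q,\pi)$ for all $q\in Q$. The same probes serve every $z$ that falls under Case 2.

Suppose $z$ is optimal under $u'$ at $p\in\Delta^\circ$, and put $y=\tilde u(z)$. Then $y$ weakly beats all of $W$ at $p$. More than $n-30h$ members of $W$ have vectors different from $y$. Move $p$ slightly in a generic direction, and also in the opposite direction. Each of those members is beaten by $y$ at one of the two resulting beliefs. So $y$ beats at least $(n-30h)/2\ge n/3$ members at some belief.

By Lemma 3.8, under $u'$ the choice $z$ is strictly preferred to at least $3h$ choices at some probe. It is visible there, so the same comparisons hold under $u$. By Observation 2.1, this contradicts (4).

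We have used at most $2n^2+2n+|Q|$ probes, and $(*)$ holds. //

**Proof of Theorem 3.1.** The lower bounds are Lemma 3.3. By Lemmas 3.4–3.6, $\mathcal P_k$ is a $k$-internal characterization. Decisive sets give it witnesses of size at most $2\max_i(|\Lambda_i|+n)$.

Lemma 3.6 gives the upper bound in (a). By Stirling's formula, both $f(n,n-2)$ and $f(n,n)$ are of order $(3\sqrt3/2)^n/\sqrt n$, which dominates $n2^n$. Lemma 3.7 gives (c), and also (b) for $k=n$. Lemma 3.9 gives (b) for $1\le n-k\le n/100$. For $n-k>n/100$, Lemma 3.6 gives witnesses of size $2^{O(n)}=2^{O(n-k)}$. //

## 4. Concluding Remarks

Theorem 3.1 shows what the outside types contribute to Liu's characterization. A single type can show that a choice is good. To show from optimal choices alone that a choice is bad, a model may need a type at every corner of the best-reply regions. This happens even in the games $\Gamma(A)$, where elimination stops after one round.

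The lower bounds use neither caution nor belief in rationality. A model with complete information is one in which every type is original, so they hold in that framework as well. In particular, they apply to any 1-internal richness condition on finite type structures that, together with the conditions of Brandenburger et al. (2008), characterizes iterated admissibility.

The bounds do not cover conditions that measure the distance of alternative utility functions from $u$, as in Perea and Roy (2017) and the first group of characterizations in Liu (2018b). Such conditions can extract further information about $u$ and need not be internal. Also, the truth of $\mathcal P_k$ is determined by the data of the model, but the property is defined by a robustness requirement rather than by a short epistemic axiom. Finally, our constant $\gamma$ is large, and the best exponent in part (b) remains open.
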